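# Nonparametric inference from the $GI/G/1$ workload distribution when the arrival law is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stable $GI/G/1$ queue of which only the stationary workload distribution $G$ is observed. Among queues whose service times are positive and have all exponential moments, $G$ determines the service-time distribution $F$ and the arrival rate. If $F$ also has unbounded support, then $G$ determines the inter-arrival distribution as well. No single exponential moment suffices.

We then construct estimators from the empirical workload distribution. For this we assume a known bound $b$ on the service times, and known positive lower bounds on the mean service time, the load and the probability of not waiting. If $F$ has an atom at $b$, its stationary excess distribution is estimated at rate $n^{-1/2}$. For independent observations, the minimax rate for $F$ in the Lévy metric is $(\log\log n/\log n)^\beta$ under the constraint $F(x)\le Lx^\beta$ near zero. For service times in $[a,b]$, with $0<a\le b/8$, it lies between two negative powers of $n$ with exponents of order $a/b$.

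*Keywords:* decompounding; entire functions; $GI/G/1$ queue; identifiability; minimax rates; Wiener–Hopf factorization; workload

## 1. Introduction

By a *queue* we mean a pair $q=(A,F)$ specifying a stable $GI/G/1$ system. A generic inter-arrival time $T$ has distribution $A$ and mean $1/\lambda\in(0,\infty)$. A generic service time $S$ has distribution $F$, with $F(0)=0$ and mean $ES$. The traffic intensity $\rho=\lambda ES$ is less than one. The first customer enters an empty system at time zero, $V_t$ is the workload at time $t$, and
$$G(x)=\lim_{t\to\infty}t^{-1}\int_0^t1(V_u\le x)\,du\qquad\text{a.s.}$$

We identify a finite signed measure $B$ with its distribution function, and write $\overline B(x)=B((x,\infty))$ and $\tilde B(s)=\int e^{-sx}B(dx)$. The supremum norm of the distribution function is $\|B\|_\infty$, and the total variation norm is $\|B\|_{TV}$. Convolution is denoted by $\star$ and the unit mass at zero by $\delta_0$. The stationary excess distribution $F_e$ has density $\overline F/ES$ on $[0,\infty)$.

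Let $W$ be the stationary waiting-time distribution. It is compound geometric,
$$W=(1-p)\sum_{k\ge0}H^{\star k},$$
where $H$, of mass $p<1$, is the strict ascending ladder height distribution of the random walk with steps $S-T$. Takács' formula states that
$$G=(1-\rho)\delta_0+G^o,\qquad G^o=\rho\,F_e\star W;\tag{1}$$
see Asmussen (2003: Chapters VIII and X).

For Poisson arrivals $H=\rho F_e$, and (1) becomes the Pollaczek–Khintchine formula. Hansen and Pitts (2006) inverted that formula, building on the decompounding method of Buchmann and Grübel (2003). They obtained a $\sqrt n$-consistent, asymptotically normal estimator of $F_e$ from the empirical distribution function $G_n$ of $n$ sampled workloads. One of their motivations was the probing of communication links. Someone who probes a link does not see its arrivals, however, and may have little reason to believe that they are Poisson.

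We ask what can be learned from $G$ when $A$ is completely unknown. Formula (1) then expresses one known distribution as a convolution of two unknown ones, and for exponential service times even $ES$ cannot be recovered (Section 6.1). The situation changes as soon as the service-time tail is lighter than every exponential. Theorem 1 shows that within this class $G$ determines $F$, and that it determines both $A$ and $F$ if the service times are unbounded.

For service times with a known bound, and under the non-degeneracy conditions (4), we make the inversion quantitative. Theorem 2 recovers the rate $n^{-1/2}$ of Hansen and Pitts without the Poisson assumption, provided that the bound is attained with positive probability. Theorems 3 and 4 show that the worst-case difficulty of estimating $F$ is governed by the frequency of very short jobs.

Work following Hansen and Pitts has concentrated on compound Poisson or Lévy input. Ravner, Boxma and Mandjes (2019) and Nieman, Mandjes and Ravner (2022) estimate the Lévy exponent from sampled workloads. Ravner (2023) estimates $F$ under Poisson sampling. Jacobovic and Kobzantsev (2026) obtain pointwise risk $O(n^{-1/2}\log n)$ for smooth $F$ in the periodically sampled $M/G/1$ queue, by extracting compound Poisson increments from consecutive observations. These methods use the independent increments of the input. See Asanjarani, Nazarathy and Taylor (2021) for a survey, and Riedel (1980) and Kalashnikov and Rachev (1986) for earlier characterization problems in queueing.

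Two other lines of work are related. Kwaśnicki (2020), following Chaumont and Doney (2020), proved that a random walk which can move upwards is determined by the joint law of its ascending ladder time and height. Here we see no ladder times, and we see ladder heights only through (1). Gassiat, Le Corff and Lehéricy (2022) use entire transforms for multivariate deconvolution with unknown noise. Powers of $\log\log n/\log n$ appear there and in Meister (2007). Our starting point is the idea, familiar from ARMA models, that a coprime fraction determines its numerator and denominator up to a common unit. To our knowledge, neither identification from $G$ with unknown $A$ nor the rates below have been established before.

Section 2 contains preliminaries and Section 3 the identification theorem. Sections 4 and 5 treat the estimation of $F_e$ and of $F$. Examples are given in Section 6, proofs in Section 7 and a discussion in Section 8.

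## 2. Preliminaries

### 2.1. The workload transform as a coprime fraction

Let $\mathcal E$ be the class of queues with $Ee^{\theta S}<\infty$ for every $\theta>0$. Let $H_-$ be the weak descending ladder height distribution. It is a probability measure on $(-\infty,0]$ different from $\delta_0$. Put $\kappa=\lambda(1-p)$ and
$$N(s)=\kappa(1-\tilde F(s)),\qquad D(s)=1-\tilde H(s),$$
$$\varphi(s)=\tilde A(-s),\qquad \psi(s)=1-\tilde H_-(s).$$
By (1),
$$s\,\tilde G^o(s)=N(s)/D(s),\qquad \operatorname{Re}s\ge0.\tag{2}$$
On $\operatorname{Re}s<0$ we have $|\varphi|<1$ and $|1-\psi|<1$. Thus $1-\varphi$ and $\psi$ are bounded and holomorphic there, with positive real parts.

**Lemma 1.** *For $q\in\mathcal E$, the functions $N$ and $D$ are entire, have no common zero, and satisfy*
$$1-\varphi=\psi D-\varphi N/\kappa\qquad\text{on }\operatorname{Re}s<0.\tag{3}$$
*If $F$ is concentrated on $(0,b]$, then so is $H$.*

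### 2.2. The observations and the parameter set

Our estimators depend on the data only through $G_n$, so they need neither time stamps nor the order of the observations. We consider two schemes.

Under *independent sampling*, the idealization of widely spaced probes, the data are $n$ independent draws from $G$. Then (Massart 1990)
$$P(\|G_n-G\|_\infty\ge\varepsilon)\le2e^{-2n\varepsilon^2}.$$

Under *periodic sampling*, the scheme of Hansen and Pitts, the data are $V_1,\dots,V_n$.

**Proposition 1.** *If $F$ has bounded support and $A$ has a density and finite variance, then $\|G_n-G\|_\infty=O_P(n^{-1/2})$ under periodic sampling.*

For estimation we fix $b>0$ and $\gamma\in(0,1/5]$. Let $\mathcal Q$ be the class of queues with
$$F(b)=1,\qquad ES\ge\gamma b,\qquad\rho\ge\gamma,\qquad W(0)\ge\gamma.\tag{4}$$
The last condition says that at least a fraction $\gamma$ of the customers do not wait. Membership of $\mathcal Q$ requires no smoothness of $A$ or $F$, and no moment of $A$ beyond the first. We write $G_q$ and $F_q$ when the queue has to be displayed. Quantities belonging to queues $q_1,q_2$ carry the subscripts $1,2$.

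## 3. Identification

**Theorem 1.** *Let $q_1,q_2\in\mathcal E$ and suppose that $G_1=G_2$. Then $F_1=F_2$ and $\lambda_1=\lambda_2$. If this common service-time distribution has unbounded support, then also $A_1=A_2$.*

The second conclusion applies, for example, to half-normal service times and to Weibull service times with shape parameter greater than one. No parametric form has to be known.

Section 6 shows that none of the following changes is possible: replacing all exponential moments by one fixed exponential moment, dropping unboundedness from the second conclusion, or replacing renewal arrivals by stationary arrivals.

Theorem 1 also gives consistency. Let $\mathcal K\subset\mathcal E$ be weakly compact, with uniformly integrable inter-arrival and service times. The map $q\mapsto G_q$ is weakly continuous on $\mathcal K$, by (1) and the continuity of $W$ (Asmussen 2003: Section X.6). Hence, if $q,q_n\in\mathcal K$ and $G_{q_n}\to G_q$, every limit point of $(q_n)$ has workload distribution $G_q$. The service-time distributions therefore converge weakly to $F_q$. If $F_q$ has unbounded support, the inter-arrival distributions converge too.

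## 4. Estimation of the stationary excess distribution $F_e$

The functions $G_q$ are continuous on $[0,\infty]$, so they form a separable set in the supremum norm. Fix a sequence in $\mathcal Q$ whose workload distributions are dense in $\{G_q:q\in\mathcal Q\}$. Let $q_n^*$ be its first member satisfying
$$\|G_{q_n^*}-G_n\|_\infty\le\inf_{q\in\mathcal Q}\|G_q-G_n\|_\infty+n^{-1/2},$$
and let $F^*_{n,e}$ be the stationary excess distribution of the service times of $q_n^*$.

**Theorem 2.** *Let $q_1\in\mathcal Q$ satisfy one of the following conditions.*

*(i) $F_1$ has an atom at $b$. In this case put $\alpha=1$.*

*(ii) $F_1$ has a density $f$ of bounded variation with $f(b-)>0$. In this case put $\alpha=1/2$.*

*There is a constant $C$, depending on $F_1$, $b$ and $\gamma$, such that*
$$\|F_{2,e}-F_{1,e}\|_\infty\le C\|G_2-G_1\|_\infty^{\alpha}\qquad\text{for all }q_2\in\mathcal Q.\tag{5}$$
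*If the data come from $q_1$, by independent sampling or by periodic sampling under the conditions of Proposition 1, then $\|F^*_{n,e}-F_{1,e}\|_\infty=O_P(n^{-\alpha/2})$.*

Condition (i) describes a link on which a positive fraction of the packets have the maximal permitted size. Condition (ii) covers uniform distributions, and exponential or Pareto distributions conditioned to be at most $b$.

## 5. Estimation of the service-time distribution function $F$

Since $F$ may have atoms, we use the Lévy metric
$$d(F_1,F_2)=\inf\{t>0:F_1(x-t)-t\le F_2(x)\le F_1(x+t)+t\text{ for all }x\}.$$
For $0<\varepsilon<1/2$ define
$$r_\varepsilon(F)=\inf_{0<h\le b}\big\{F(h)+\varepsilon^{h/(10b)}\log^3(1/\varepsilon)\big\}.$$
This quantity measures the prevalence of short jobs. It tends to zero with $\varepsilon$ for every $F$.

The estimator selects, among the queues that fit the data, one with few short jobs. Given a tolerance $\varepsilon$, fix a sequence in $\mathcal Q$ whose pairs $(G_q,r_\varepsilon(F_q))$ are dense in the set of all such pairs. Retain the members with $\|G_q-G_n\|_\infty<\varepsilon$. Take the first of these for which $r_\varepsilon(F_q)$ is at most twice its infimum over the retained members, and call its service-time distribution $F_n$. If none is retained, let $F_n$ be any fixed distribution.

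**Theorem 3.** *There is a constant $C=C(b,\gamma)$ such that, whenever $0<\varepsilon<1/2$ and $q_1,q_2\in\mathcal Q$ satisfy $\|G_1-G_2\|_\infty\le2\varepsilon$,*
$$d(F_1,F_2)\le C\{r_\varepsilon(F_1)+r_\varepsilon(F_2)\}.\tag{6}$$
*Consequently, if the true queue is in $\mathcal Q$, then $d(F_n,F)\le3Cr_\varepsilon(F)$ on the event $\|G_n-G\|_\infty<\varepsilon$.*

With $\varepsilon=(\log n/n)^{1/2}$, this event has probability tending to one under independent sampling, and also in the setting of Proposition 1. The estimator does not use prior knowledge of $F$ near zero.

The dependence on short jobs is unavoidable. For a non-decreasing function $\omega\ge0$, let $\mathcal Q_\omega$ consist of the queues in $\mathcal Q$ with $F\le\omega$ on $(0,b/8]$. Under independent sampling, define
$$\mathcal R_n(\omega)=\inf_{\hat F}\ \sup_{q\in\mathcal Q_\omega}E_q\,d(\hat F,F_q),$$
where the infimum is over all estimators.

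**Theorem 4.** *There are positive constants $c,C$, depending only on $b$ and $\gamma$, such that for all $\omega$ and $n\ge9$,*
$$c\sup_{0<h\le b/8}\min\{\omega(h),n^{-4h/b}\}\le\mathcal R_n(\omega)\le C\inf_{0<h\le b/8}\big\{\omega(h)+n^{-h/(20b)}\log^4n\big\}.\tag{7}$$
*The estimator $F_n$ with $\varepsilon=(\log n/n)^{1/2}$ satisfies the upper bound for every $\omega$. In particular:*

*(i) If $\omega(x)=Lx^\beta$ with $L,\beta>0$, then $\mathcal R_n(\omega)\asymp(\log\log n/\log n)^\beta$ as $n\to\infty$.*

*(ii) If $\omega(x)=1(x\ge a)$ with $0<a\le b/8$, so that the service times lie in $[a,b]$, then*
$$c\,n^{-4a/b}\le\mathcal R_n(\omega)\le C\,n^{-a/(20b)}\log^4n.$$

## 6. Examples

### 6.1. Exponential service times

If $F$ is exponential with rate $\mu$, then $H=pF$. By (2), $G^o$ has density $\rho\zeta e^{-\zeta x}$, where $\zeta=\mu(1-p)$.

Take $T=1$ and $\mu=2$. Then $\rho=1/2$, while $p=e^{-2(1-p)}$ implies $p\ne1/2$. The $M/M/1$ queue with load $1/2$ and service rate $4(1-p)\ne2$ has the same $G$. After rescaling time, both service rates exceed any given $\theta$.

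So Theorem 1 fails in the class defined by $Ee^{\theta S}<\infty$, however large the fixed $\theta$ is. Here $N$ and $D$ share a pole at $-\mu$, which cancels in (2).

### 6.2. Arrivals that cannot be recovered

If $S\le b\le T$, nobody waits and $G^o=\rho F_e$. Then $G$ depends on $A$ only through its mean.

Suppose instead that customers arrive in pairs at the epochs of a Poisson process. The workload is that of an $M/G/1$ queue with service-time distribution $F\star F$. Without the renewal assumption, even a bounded $F$ is therefore not identified.

### 6.3. Short jobs and short waits

Let $0<h\le1/8$ and $0<\theta\le1/16$. In the queue $q_1$, let $S$ take the values $h,\ 1/4,\ 1/2+h$ with probabilities $\theta,\ 1-3\theta,\ 2\theta$. Let $T$ equal $1/2$ or $3/2$ with equal probability.

Let $S'$ be distributed as $S$ given $S\ne h$, and let $Z$ be independent of $S'$ with $P(Z=k)=(1-\theta)\theta^k$, $k\ge0$. In the queue $q_2$, let the service times be distributed as $\min(S'+hZ,1)$, and let the inter-arrival times equal $1/(1-\theta)$.

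The first queue has short jobs and short waits, and the second has neither. We show in Section 7.6 that nevertheless
$$\|G_1-G_2\|_{TV}\le6\,(2\theta)^{1/(4h)}.\tag{8}$$

## 7. Proofs

### 7.1. Proofs of the preliminary results

*Proof of Lemma 1.* Let $\check A$ be the law of $-T$. The Wiener–Hopf factorization (Asmussen 2003: Section VIII.3) is
$$\delta_0-\check A\star F=(\delta_0-H_-)\star(\delta_0-H).$$
Evaluating it on $(x,\infty)$, $x\ge0$, gives
$$\overline H(x)\le\overline F(x)+\int\overline H(x-y)H_-(dy).$$
We iterate this inequality. The remainder tends to zero because $H_-^{\star k}$ escapes to $-\infty$, so
$$\overline H(x)\le\sum_{k\ge0}\int\overline F(x-y)H_-^{\star k}(dy)\le\frac{e^{-\theta x}Ee^{\theta S}}{\psi(-\theta)},\qquad\theta>0.$$
Hence $D$, like $N$, is entire, and $\overline F(b)=0$ implies $\overline H(b)=0$. The factorization can be rewritten as
$$\delta_0-\check A=(\delta_0-H_-)\star(\delta_0-H)-\check A\star(\delta_0-F),\tag{9}$$
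whose transform is (3). A common zero of $N$ and $D$ with $\operatorname{Re}s<0$ would give $\varphi(s)=1$, which is impossible. On $\operatorname{Re}s\ge0$ we have $|D|\ge1-p$. □

*Proof of Proposition 1.* The number of customers in a busy cycle has an exponential moment, by Chernoff's bound. The cycle length thus has finite variance, and it has a density because $A$ does. The sum of two cycle lengths has a density bounded below on some interval. For some $r$, the sum of $r$ cycle lengths, reduced modulo one, therefore has a density $g\ge g_0>0$ on $[0,1)$.

Group the cycles into blocks of $r$. Mark a block of length $l$ with probability $g_0/g(l\bmod1)$, independently for different blocks, and cut the path after each marked block. The resulting segments are i.i.d. Their lengths have finite variance, have a mean which we call $m$, and are uniform modulo one.

Let segment $j$ be $[\tau_j,\tau_{j+1})$, and let $Y_j(x)$ count the integers $i$ in it with $V_i\le x$. Then $Y_j$ is a function of segment $j$ and of $\tau_j\bmod1$. For $j\ge2$, the variable $\tau_j\bmod1$ is uniform and is jointly independent of segment $j$ and segments $1,\dots,j-2$. Hence $(Y_{2j})_{j\ge1}$ and $(Y_{2j+1})_{j\ge1}$ are each i.i.d., and the renewal–reward theorem gives $EY_j(x)=mG(x)$.

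Non-decreasing cadlag processes that are square integrable at both endpoints satisfy the central limit theorem in the supremum norm (van der Vaart and Wellner 1996: Example 2.11.16). Therefore
$$\Big\|\sum_{j\le k}Y_j-kmG\Big\|_\infty=O_P(\sqrt k).$$
For $k=\lfloor n/m\rfloor$, we also have $\|nG_n-\sum_{j\le k}Y_j\|_\infty\le|\tau_{k+1}-n|+2=O_P(\sqrt n)$. □

### 7.2. Proof of Theorem 1

We use two facts.

(a) As $x\to\infty$, $x^{-1}\log|N(-x)|$ converges to the right endpoint of $F$, finite or infinite. This follows from $|N(-x)|=\kappa(Ee^{xS}-1)$.

(b) If $g$ is bounded and holomorphic on $\operatorname{Re}s<0$, and $g(-x)=O(e^{-cx})$ as $x\to\infty$ for every $c>0$, then $g\equiv0$.

To see (b), note that $g(s)e^{-c(s+1)}$ has exponential type and is bounded on the line $\operatorname{Re}s=-1$ and on $(-\infty,-1]$. Apply the Phragmén–Lindelöf principle, first in the two quadrants and then in the half-plane. This gives $|g(s)|\le e^{c(\operatorname{Re}s+1)}\sup|g|$ for $\operatorname{Re}s\le-1$. Now let $c\to\infty$.

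Suppose $G_1=G_2$. By (2), $N_1D_2=N_2D_1$ on $\mathbb C$, and letting $s\to+\infty$ gives $\kappa_1=\kappa_2=\kappa$. By Lemma 1, at each point at least one of $N_1,D_1$ is non-zero. The quotients $N_2/N_1$ and $D_2/D_1$ therefore define a single entire function $u$, with
$$N_2=uN_1,\qquad D_2=uD_1.$$
Lemma 1 for $q_2$ shows that $u$ has no zeros. Also $u(s)\to1$ as $s\to+\infty$.

Multiply (3) for $q_1$ by $\psi_2N_2$, multiply (3) for $q_2$ by $\psi_1N_1$, and subtract. On $\operatorname{Re}s<0$ this gives
$$(1-\varphi_1)\psi_2N_2-(1-\varphi_2)\psi_1N_1=\Gamma N_1N_2,\qquad\Gamma=\frac{\varphi_2\psi_1-\varphi_1\psi_2}{\kappa},\tag{10}$$
where $\Gamma$ is bounded and holomorphic.

*Case 1: both supports are unbounded.* Divide (10) by $N_1N_2$ on the negative real axis. By (a), $\Gamma(-x)$ decays faster than every exponential, so $\Gamma\equiv0$ by (b). Consequently
$$u=\frac{(1-\varphi_2)\psi_1}{(1-\varphi_1)\psi_2}\quad\text{on }\operatorname{Re}s<0,\qquad u=\frac{D_2}{D_1}\quad\text{on }\operatorname{Re}s\ge0.$$
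Each of the six factors has positive real part in its half-plane. An entire logarithm of $u$ thus has bounded imaginary part on both half-planes. It is constant by Liouville's theorem, so $u\equiv1$ and $F_1=F_2$.

We now have $(1-\varphi_2)\psi_1=(1-\varphi_1)\psi_2$ and $\varphi_2\psi_1=\varphi_1\psi_2$. Adding these gives $\psi_1=\psi_2$, and then $\varphi_1=\varphi_2$. Thus $A_1=A_2$.

*Case 2: one support is bounded,* say $F_1(b)=1$. The function
$$g(s)=e^{bs}\{(1-\varphi_1)\psi_2-\Gamma N_1\}(s)$$
is bounded on $\operatorname{Re}s<0$. By (10), $gN_2=e^{bs}(1-\varphi_2)\psi_1N_1$, which is bounded and not identically zero. If $F_2$ had unbounded support, (a) and (b) would force $g\equiv0$, a contradiction.

Both supports are therefore bounded, and $N_1,N_2$ are entire functions of exponential type with the same zeros. Hadamard's factorization theorem gives $u(s)=e^{c_0+c_1s}$. Since $u(+\infty)=1$, again $u\equiv1$ and $F_1=F_2$.

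In both cases $\lambda=(1-G(0))/ES$ is determined as well. □

### 7.3. Bounds that hold throughout $\mathcal Q$

In the remaining proofs we rescale time so that $b=1$. This changes $d$ by at most a factor depending on $b$. Unless stated otherwise, $C$ denotes constants depending only on $\gamma$.

Put $\sigma=\gamma/2$. By (4), $\gamma\le\lambda\le1/\gamma$ and $\gamma^2\le\kappa\le1/\gamma$. Moreover,
$$\begin{aligned}|\tilde F(s)|&\le1-\sigma&&(\operatorname{Re}s\ge1),\\|\tilde H(s)|&\le e^{-\sigma}&&(\operatorname{Re}s\ge-\sigma),\\|\varphi(s)|&\le e^{-\sigma^2}&&(\operatorname{Re}s\le-\sigma/2).\end{aligned}\tag{11}$$
The first bound follows from $e^{-x}\le1-x/2$ on $[0,1]$. The second follows from $p\le1-\gamma$, and it implies $\tilde W(-\sigma)\le C$. For the third, Lindley's recursion gives
$$\tilde W(-x)\ge\tilde W(-x)\tilde F(-x)\tilde A(x),\qquad0<x\le\sigma.$$
By Jensen's inequality, $\tilde A(x)\le1/\tilde F(-x)\le e^{-\gamma x}$. Take $x=\sigma/2$.

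For $q_1,q_2\in\mathcal Q$ define
$$\Xi=(\delta_0-H_1)\star(\delta_0-H_2)\star(G_1^o-G_2^o).$$
Both $H_j$ and $(\delta_0-H_j)\star G_j^o=(1-p_j)\rho_jF_{j,e}$ are concentrated on $[0,1]$. Hence
$$\Xi\text{ is concentrated on }[0,2],\qquad\|\Xi\|_\infty\le8\|G_1-G_2\|_\infty.\tag{12}$$

### 7.4. Proof of Theorem 2

Here constants may also depend on $F_1$. Let $\varepsilon=\|G_1-G_2\|_\infty$, which we may assume positive by Theorem 1. Put
$$J_j=\rho_jF_{j,e},\qquad M_j=\frac{\delta_0-H_j}{1-p_j},\qquad U=M_2\star W_1-\delta_0.$$
Then $M_j\star W_j=\delta_0$. The measure $U$ has total mass zero, and $\int e^{\sigma y}|U|(dy)\le C$. Therefore
$$w(x)=\int(y-x)^+U(dy)$$
is $C$-Lipschitz, is constant on $(-\infty,0]$, and tends to zero at $+\infty$.

By (1),
$$J_1-J_2+U\star J_1=M_2\star(G_1^o-G_2^o)=\frac{W_1\star\Xi}{(1-p_1)(1-p_2)}.$$
Evaluate this on $(x,\infty)$. By (12), the right-hand side is at most $C\varepsilon\overline W_1(x-2)$ in absolute value. On the left, use $\overline J_1(z)=\lambda_1E[(S-z)^+-(-z)^+]$, where $S$ and $T$ now refer to $q_1$. We obtain
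$$\big|\overline J_1(x)-\overline J_2(x)+\lambda_1(w\star F_1-w)(x)\big|\le C\varepsilon e^{-\sigma x},\qquad x\ge0.\tag{13}$$
Since $|\rho_1-\rho_2|\le\varepsilon$ and $\rho_j\ge\gamma$, inequality (5) will follow once we show that $\sup|w|\le C\varepsilon^\alpha$.

First let $x\ge1$. By (13), $|(w-w\star F_1)(x)|\le C\varepsilon e^{-\sigma x}$. Also $(w-w\star H_1)(x)=0$, because $U\star M_1=M_2-M_1$ is concentrated on $[0,1]$. Convolve (9) for $q_1$ with $w$. As $H_-$ and $\check A$ are concentrated on $(-\infty,0]$, we get
$$|w(x)-Ew(x+T)|\le C\varepsilon e^{-\sigma x},\qquad x\ge1.$$
Iterating, and using $w(+\infty)=0$ and (11), gives
$$|w(x)|\le C\varepsilon e^{-\sigma x}\quad(x\ge1),\qquad|Ew(x+1-S)|\le C\varepsilon\quad(x\ge0).\tag{14}$$

We reach $[0,1]$ by the following observation. Let $\mu$ be a finite signed measure on $[0,1]$ with $\mu_0=\mu(\{0\})>0$. Let $v$ be bounded and measurable on $[0,\infty)$, with
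$$|v|\le C\varepsilon\ \text{ on }[1,\infty),\qquad\Big|\int v(x+z)\mu(dz)\Big|\le C\varepsilon\ \text{ for }x\in[0,1].$$
Then $|v|\le C'\varepsilon$ on $[0,\infty)$, with $C'$ depending on $C$ and $\mu$. Indeed, choose $\theta>0$ with $\int_{(0,1]}e^{-\theta z}|\mu|(dz)\le\mu_0/2$. The number $m=\sup_{[0,1]}e^{\theta x}|v(x)|$ then satisfies
$$\mu_0m\le Ce^\theta(1+\|\mu\|_{TV})\varepsilon+\mu_0m/2.$$

In case (i), apply this with $v=w$ and $\mu$ the law of $1-S$.

In case (ii), the right-continuous density of $1-S$ is the distribution function of a finite signed measure $\mu$ on $[0,1]$, with $\mu_0=f(1-)$. Put $v(x)=\int_x^\infty w(y)\,dy$. By Fubini's theorem, $\int v(x+z)\mu(dz)=Ew(x+1-S)$. So (14) gives $|v|\le C\varepsilon$ on $[0,\infty)$. Since $w$ is Lipschitz, for $x\ge0$ and $t>0$,
$$|w(x)|\le|v(x)-v(x+t)|/t+Ct.$$
Taking $t=\sqrt\varepsilon$ completes the proof of (5).

The last assertion follows from $\|G_{q_n^*}-G_1\|_\infty\le2\|G_n-G_1\|_\infty+n^{-1/2}$. □

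### 7.5. Proof of Theorem 3

Fix $h\in(0,1]$ and put
$$R=\tfrac15\log(1/\varepsilon),\qquad Y=e^R,\qquad\eta=R^2e^{-hR/2},\qquad m=F_1(h)+F_2(h).$$
We prove that
$$d(F_1,F_2)\le C(m+R\eta).\tag{15}$$
This implies (6): given $h_1$ and $h_2$, apply (15) with $h=\min(h_1,h_2)$ and take infima.

Since $d\le1$, we may assume that $R$ exceeds a large constant, that $m\le1/2$ and that $R\eta\le1$. It follows that $hR\ge1$.

The idea is to construct an approximate version of the function $u$ of Section 7.2. Its logarithm stays moderate as far left as $\operatorname{Re}s=-R$. This forces the corresponding measure to have little effect away from the origin.

*Step 1: approximate proportionality.* Let $\Delta=N_1D_2-N_2D_1$. By (2), $\Delta(s)=s\,\tilde\Xi(s)$. Integration by parts and (12) give
$$|\Delta(s)|\le C\varepsilon(1+|s|)^2\max(1,e^{-2\operatorname{Re}s}).$$
As $\varepsilon=Y^{-5}$, we have $|\Delta|\le C/Y$ on the rectangle
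$$\Pi=\{-R-1\le\operatorname{Re}s\le1,\ |\operatorname{Im}s|\le3Y\}.$$

*Step 2: three logarithms.* Using principal branches, define
$$\ell=\log(1-\tilde F_2)-\log(1-\tilde F_1)\quad(\operatorname{Re}s\ge1),$$
$$\ell_+=\log D_2-\log D_1\quad(\operatorname{Re}s\ge-\sigma).$$
By (11), both are bounded by $C$. Moreover $\ell=\tilde\nu$, where
$$\nu=\sum_{k\ge1}\frac{F_1^{\star k}-F_2^{\star k}}k,\qquad\int e^{-x}|\nu|(dx)\le C.$$
Let $c_0=\log(\kappa_2/\kappa_1)$. On $\operatorname{Re}s=1$ we have $\exp(\ell_+-\ell-c_0)=1+\Delta/(D_1N_2)$, and the exponent is real at $s=1$. By continuity,
$$|\ell_+-\ell-c_0|\le C/Y\qquad\text{on }\Pi\cap\{\operatorname{Re}s=1\}.\tag{16}$$

On $\Pi_-=\Pi\cap\{\operatorname{Re}s\le-\sigma/2\}$ define the holomorphic function
$$u=\frac{\psi_1D_2-\varphi_1N_2/\kappa_1}{1-\varphi_1}.$$
Identity (3) for $q_1$ gives
$$uD_1-D_2=\frac{\varphi_1\Delta}{\kappa_1(1-\varphi_1)},\qquad uN_1-N_2=\frac{\psi_1\Delta}{1-\varphi_1}.\tag{17}$$
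Both expressions are $O(1/Y)$, by (11). Substituting them in (3) for $q_2$ yields
$$1-\varphi_2=u\,(\psi_2D_1-\varphi_2N_1/\kappa_2)+O(1/Y).$$
On $\Pi_-$ the left-hand side is bounded away from zero, and $|N_j|,|D_j|\le Ce^R$. Hence $C^{-1}e^{-R}\le|u|\le Ce^R$ there.

Thus $u$ has a holomorphic logarithm $\ell_-$ on $\Pi_-$, with $|\operatorname{Re}\ell_-|\le CR$. By (11) and (17), its branch can be chosen so that
$$|\ell_--\ell_+|\le C/Y\qquad\text{on }\Pi\cap\{\operatorname{Re}s=-\sigma\}.\tag{18}$$
The Borel–Carathéodory inequality on discs of radius $\sigma/2$ gives $|\ell_-'|\le CR$ for $-R\le\operatorname{Re}s\le-\sigma$ and $|\operatorname{Im}s|\le2Y$. Integrating horizontally, we get $|\ell_-|\le CR^2$ on that set.

*Step 3: the part of $\nu$ away from the origin.* Let $\chi$ equal $0$ on $[0,h/2]$ and $1$ on $[h,\infty)$, and be linear in between. Write $\nu'=(1-\chi)\nu$ and $\nu''=\chi\nu$. For $\operatorname{Re}z>0$, put
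$$k(z)=\int_0^\infty e^{-zx}\chi(x)\,dx=\frac{2(e^{-hz/2}-e^{-hz})}{hz^2}.$$
Since $hR\ge1$, we have $|k(z)|\le4Re^{-h\operatorname{Re}z/2}/|z|^2$.

Let $\operatorname{Re}s=2$ and $|\operatorname{Im}s|\le Y$. Laplace inversion and Fubini's theorem give
$$\tilde\nu''(s)=\frac1{2\pi i}\int_{\operatorname{Re}z=1}k(s-z)\{\ell(z)+c_0\}\,dz.$$
The constant $c_0$ contributes nothing, because $\chi(0)=0$. We modify this integral in four stages.

1. Discard the range $|\operatorname{Im}z|>2Y$, and replace $\ell+c_0$ by $\ell_+$ using (16). The error is at most $CR/Y$.
2. Move the segment to $\operatorname{Re}z=-\sigma$ by Cauchy's theorem. The horizontal sides contribute at most $CR/Y^2$.
3. Replace $\ell_+$ by $\ell_-$ using (18). The error is at most $CR/Y$.
4. Move the segment to $\operatorname{Re}z=-R$. The horizontal sides contribute at most $CR^4/Y^2$.

The remaining integral is at most $CR^3e^{-hR/2}\int(R^2+y^2)^{-1}dy\le C\eta$. Since $\eta\ge R^2Y^{-1/2}$, all the errors are also $O(\eta)$. Thus
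$$|\tilde\nu''(s)|\le C\eta,\qquad\operatorname{Re}s=2,\ |\operatorname{Im}s|\le Y.\tag{19}$$

*Step 4: return to distribution functions.* Since $F_j^{\star k}(h)\le F_j(h)^k$, we have $\|\nu'\|_{TV}\le2m$. Define a finite signed measure $B$ by
$$\delta_0-B=(\delta_0-F_1)\star\sum_{k\ge0}(\nu')^{\star k}/k!.$$
Then $\|B-F_1\|_{TV}\le Cm$ and $1-\tilde F_2=(1-\tilde B)\exp(\tilde\nu'')$. On $\operatorname{Re}s=2$, the difference $\tilde F_2-\tilde B$ is bounded by $C$. By (19), it is bounded by $C\eta$ when $|\operatorname{Im}s|\le Y$.

Let $K$ be the uniform distribution on $[0,t]$, where $t=Y^{-1/2}\le\eta$. Then $|\tilde K(s)|\le\min\{1,2/(t|s|)\}$ on this line. For $x\le2$,
$$|(F_2-B)\star K(x)|=\Big|\frac1{2\pi i}\int_{\operatorname{Re}s=2}e^{sx}(\tilde F_2-\tilde B)(s)\frac{\tilde K(s)}s\,ds\Big|\le C\Big(\eta\log Y+\frac1{tY}\Big)\le CR\eta.$$
For $x>2$, both $F_1\star K(x)$ and $F_2\star K(x)$ equal one. Hence $\|(F_1-F_2)\star K\|_\infty\le C(m+R\eta)$. Since $F_j(x-t)\le F_j\star K(x)\le F_j(x)$, this proves (15) and so (6).

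Finally, suppose that $\|G_n-G\|_\infty<\varepsilon$. By density, some members of the sequence defining $F_n$ are retained, and the infimum of $r_\varepsilon$ over them is at most $r_\varepsilon(F)$. The selected queue has workload distribution within $2\varepsilon$ of $G$, and $r_\varepsilon(F_n)\le2r_\varepsilon(F)$. Now apply (6). □

### 7.6. Proof of Theorem 4

For $\varepsilon=(\log n/n)^{1/2}$, Theorem 3 and Massart's inequality give
$$E\,d(F_n,F)\le Cr_\varepsilon(F)+2n^{-2}.$$
Since $\varepsilon^{h/10}\log^3(1/\varepsilon)\le n^{-h/20}\log^4n$, the upper bound in (7) follows.

For the lower bound we use the queues of Section 6.3, and first prove (8). Put $\xi=(2\theta)^{1/(4h)}$, so that $\xi\le1/64$.

In $q_1$, the step $S-T$ equals $h$ with probability $\theta$ and is otherwise at most $-1/4$. For $\zeta=h^{-1}\log(1/(2\theta))$ we have $Ee^{\zeta(S-T)}\le1/2+\xi\le1$. By the maximal inequality for supermartingales, the walk exceeds $1/4$ with probability at most $e^{-\zeta/4}=\xi$.

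Apply this bound after the first downward step. Except on an event of probability at most $\xi$, the maximum of the walk is $h$ times the number of initial upward steps. Writing $W^*$ for the law of $hZ$, we get $\|W_1-W^*\|_{TV}\le2\xi$. The measure $G^*=\rho_1F_{1,e}\star W^*$ therefore satisfies $\|G_1^o-G^*\|_{TV}\le2\xi$.

Because $\lambda_1=1$,
$$s\,\tilde G^*(s)=\frac{(1-\theta)(1-\tilde F_1(s))}{1-\theta e^{-hs}}=(1-\theta)\big(1-Ee^{-s(S'+hZ)}\big).$$
So $G^*$ has density $(1-\theta)P(S'+hZ>x)$. Nobody waits in $q_2$, and hence $G_2^o$ is the restriction of $G^*$ to $[0,1]$. As $S'\le3/4$,
$$\|G^*-G_2^o\|_{TV}\le\int_{1/4}^\infty P(hZ>x)\,dx\le\int_{1/4}^\infty\theta^{x/h}dx\le\xi.$$
Thus $\|G_1^o-G_2^o\|_{TV}\le3\xi$. The atoms at zero differ by at most $3\xi$, and (8) follows.

Fix $h\le1/8$ with $\omega(h)>0$, and take $\theta=\min\{\omega(h),n^{-4h}/16\}$. In both queues the mean service time and the load are at least $13/64>1/5$, and $W(0)\ge1-\theta-\xi$. On $[0,1/4)$ we have $F_1(x)=\theta1(x\ge h)$ and $F_2(x)=0$. Both queues therefore belong to $\mathcal Q_\omega$, and $d(F_1,F_2)\ge\theta$.

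Since $6^{4h}<8$, we have $\xi\le1/(6n)$. By (8), the laws of the two samples differ by at most $3n\xi\le1/2$ on every event. Any test between them has error probabilities with sum at least $1/2$. Hence any estimator has error at least $\theta/2$ with probability at least $1/4$ under one of the queues. So $\mathcal R_n(\omega)\ge\theta/8$, which proves (7).

For (i), take $h=(\beta/8)\log\log n/\log n$ in the lower bound and $h=20(4+\beta)\log\log n/\log n$ in the upper bound. For (ii), take $h=a$ in the lower bound and let $h\uparrow a$ in the upper bound. □

## 8. Discussion

Inversion of the Pollaczek–Khintchine formula rests on the identity $H=\rho F_e$, which comes from the Poisson assumption. When the service times have all exponential moments, it is enough to know that $1-\tilde F$ and $1-\tilde H$ are linked by (3). That link holds for every renewal arrival process.

The lower bounds of Theorem 4 concern independent observations. An ordered periodic sample contains more than its empirical distribution, and we make no claim of optimality for that scheme. We have not determined the exact exponent in Theorem 4(ii), nor whether $n^{-1/4}$ is the best rate in Theorem 2(ii).

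Our estimators are defined by a search over $\mathcal Q$, and efficient algorithms and limit distributions remain to be found. For unbounded service times we have proved identification and consistency, but no rates. In particular, it is open how many probes are needed to learn the inter-arrival distribution.
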